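# Leverage Limits Polynomial Zero Variance MCMC in the Flat-Prior Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-variance (ZV) method of Mira, Solgi and Imparato builds control variates from a polynomial of degree $p$. The decay of the remaining variance with $p$ is studied for one of their examples, the Bayesian logit model with a flat prior. The data are fixed, the posterior is proper, and the integrand is linear. The smallest attainable variance is shown to be at most $p^{-\kappa+o(1)}$, where $1/\kappa$ is the largest $\ell_1$ leverage of an observation. A matching lower bound is proved under a non-degeneracy condition, which always holds when the parameter of interest is an intercept. Convergence is then only algebraic, although target and integrand are analytic, and a single observation can bring the exponent arbitrarily close to one. Under the same conditions, multiplying the polynomial by a fixed Gaussian factor changes the rate to $\exp(-\Theta(\sqrt p))$. Both rates extend to the asymptotic variance of reversible, geometrically ergodic chains.

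## 1 General idea

Let $\Pi\propto e^{-V}$ be a density on $\mathbb R^d$, and let $\mu=\mathbb E f$ be an expectation under $\Pi$, to be estimated by Markov chain Monte Carlo (MCMC). Mira, Solgi and Imparato [11], following Assaraf and Caffarel [1], average $\tilde f=f+H\psi/\sqrt\Pi$ in place of $f$. Here $H$ is a Schrödinger-type operator and $\psi$ is a trial function. Writing $\psi=-2g\sqrt\Pi$, their construction reads

$$\tilde f=f+Lg,\qquad Lg=\Delta g-\nabla V\cdot\nabla g .$$

The variance of $\tilde f$ vanishes if $g$ solves the fundamental equation

$$Lu=\mu-f. \tag{1}$$

In [11], $g$ is a polynomial of degree at most $p$, and the best that can be achieved is

$$\sigma_p^2=\min_{\deg P\le p}\operatorname{Var}_\Pi(f+LP).$$

In the logit experiment of [11], the variance is reduced by a factor of 15 to 50 at $p=1$, and of 15,000 to 20,000 at $p=2$. The question addressed here is how far this can be pushed.

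Several lines of research bear on the question. Higher degrees are made practical by penalized regression in [15]. Portier and Segers [12] let the number of control variates grow, and express the integration error through the residual variance, which is $\sigma_p^2$ in our case. Rates for neural network trial functions are given in [2], for strongly convex $V$ and bounded $f$.

In approximation theory, Bizeul and Klartag [4] prove that Lipschitz functions have squared approximation error $O(1/p)$ under strongly log-concave measures. The flat-prior logit posterior has exponential tails and is outside this class. For the two-sided exponential law the worst-case order is $1/\log^2p$, by results of Lubinsky [10] and of Bizeul and Klartag [3]. The latter paper also treats product measures, and contains an identity that gives an algebraic rate for functions of one variable holomorphic in a strip. The lower bounds in these works are worst cases over a class of functions. They do not apply to the particular solution of (1), for which there is in general no formula when $d\ge2$. We know of no earlier lower bound on the rate of $\sigma_p^2$ for the models of [11].

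This paper makes two contributions, both for linear $f$ and a proper flat-prior logit posterior. The first is the exact exponent of $\sigma_p^2$, in any dimension, under Condition (A) below. The second concerns the wider classes of trial functions suggested in the discussion of [11]. One such class is shown to beat every power of $p$, and its rate is bounded from below under the same condition.

## 2 The logit model and its leverage

Let $x_1,\dots,x_n\in\mathbb R^d$ be the rows of the design matrix $X$. Zero rows are discarded, and the sign of $x_i$ is changed whenever the $i$-th response equals one. With a flat prior,

$$V(\beta)=\sum_{i=1}^n\log(1+e^{x_i\cdot\beta}),\qquad \nabla V(\beta)=\sum_{i=1}^n s(x_i\cdot\beta)\,x_i,\qquad s(t)=\frac{e^t}{1+e^t}.$$

Throughout, $f(\beta)=a\cdot\beta$ and the posterior is assumed to be proper. Equivalently, every $\beta\ne0$ has $x_i\cdot\beta>0$ for some $i$. Hence $X$ has rank $d$ and, by convexity,

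$$c|\beta|\le V(\beta)\le C(1+|\beta|),\qquad \beta\cdot\nabla V(\beta)\ge c|\beta|-C,\qquad |\nabla V|\le C. \tag{2}$$

The $\ell_1$ leverage of an observation, known as its sensitivity in [9], and the resulting exponent are

$$\ell_i=\max_{v\ne0}\frac{|x_i\cdot v|}{\|Xv\|_1},\qquad \kappa=\frac1{\max_i\ell_i}=\min_{v\ne0}\frac{\|Xv\|_1}{\|Xv\|_\infty}.$$

They are unaffected by the sign changes, so they do not depend on the responses. The lower bounds need the following hypothesis.

**Condition (A).** Some row of maximal leverage, labelled $x_1$, has $a\cdot x_1\neq0$ and satisfies at least one of the following:

- (A1) no other row equals $\pm x_1$;
- (A2) every row proportional to $x_1$ equals $\pm x_1$.

In a model with an intercept, (A2) is automatic. Condition (A) then holds for the intercept, and for every coefficient whose covariate is non-zero at some observation of maximal leverage.

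We write $\|\cdot\|$ for the norm of $L^2(\Pi)$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. Complex points are $z=\beta+iy$, the dot product is bilinear, and $\mathcal T_K=\mathbb R^d+iK$. Positive constants $c,C$ may depend on the data, on $a$ and on fixed auxiliary parameters, but never on $p$ or on the trial function.

A function $g$ is *admissible* if it is entire, real on $\mathbb R^d$, and of polynomial growth on $\mathbb R^d$ together with its first and second derivatives. Integration by parts gives $\mathbb E Lg=0$ for such $g$. Thus $\mathbb E\tilde f=\mu$, and

$$\operatorname{Var}_\Pi(f+Lg)=\|r(g)\|^2,\qquad r(g)=f-\mu+Lg .$$

## 3 Optimal variance of polynomial trial functions

**Theorem 1.** *Let $\Pi$ be a proper flat-prior logit posterior, let $f(\beta)=a\cdot\beta$, and let $\varepsilon>0$.*

*(a) $\sigma_p^2\le Cp^{-\kappa+\varepsilon}$ for all $p\ge1$.*

*(b) Under Condition (A), $\sigma_p^2\ge c\,p^{-\kappa-\varepsilon}$ for all $p\ge1$. Consequently,*

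$$\lim_{p\to\infty}\frac{\log\sigma_p^2}{\log p}=-\kappa .$$

The two norms in $\kappa$ have different origins. The $\ell_\infty$ norm comes from the poles of $s$ at $\pm i\pi$, and describes a tube where the solution of (1) is holomorphic.

**Proposition 1.** *Equation (1) has a smooth real solution $u$ with $\mathbb Eu=0$, which extends holomorphically to $\mathcal T_\Omega$, where $\Omega=\{y:\|Xy\|_\infty<\pi\}$. For compact $K\subset\Omega$, one has $|\nabla u(z)|\le C_K\langle z\rangle$ on $\mathcal T_K$. For admissible $g$,*

$$\|g-\mathbb Eg-u\|+\|\nabla(g-u)\|\le C\|r(g)\|. \tag{3}$$

The $\ell_1$ norm comes from the tails of $\Pi$, and governs the growth of polynomials off the real space.

**Proposition 2.** *If $Q$ is a real polynomial of degree at most $p$, with $p\ge2$, and $y$ lies in a fixed bounded set, then*

$$|Q(\beta+iy)|\le C(\log p)^{d/2}\,p^{\|Xy\|_1/(2\pi)}\,e^{V(\beta)/2}\,\|Q\| .$$

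The main step is an inequality that is not restricted to polynomials. It says that the variance can be small only if the trial function is large at complex points. For $\eta>0$, put

$$M_\eta(g)=\sup\big\{|g(\beta+iy)|e^{-|\beta|^2}:\ \beta\in\mathbb R^d,\ \|Xy\|_1\le2\pi\kappa+\eta\big\}.$$

**Proposition 3.** *Assume Condition (A) and let $\eta>0$. There is $c>0$ such that every admissible $g$ with $M_\eta(g)<\infty$ satisfies*

$$\|r(g)\|\ge\frac{c}{1+M_\eta(g)} .$$

Proposition 1 is proved in Appendix A, Proposition 2 and Theorem 1(a) in Appendix B, and Proposition 3 in Appendix C. The lower bound follows by combining them. The upper bound is needed here to obtain the sharp exponent.

*Proof of Theorem 1(b).* Let $P_p$ be an optimal polynomial with $\mathbb EP_p=0$. By (3) and part (a), $\|P_p-u\|\le Cp^{-\kappa/2+\eta}$. By Proposition 2, $M_\eta(Q)\le Cp^{\kappa+\eta}\|Q\|$ whenever $\deg Q\le p$. With $p_k=\min(2^k,p)$,

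$$M_\eta(P_p)\le M_\eta(P_1)+\sum_{k\ge0:\,2^k<p}M_\eta(P_{p_{k+1}}-P_{p_k})\le C+C\sum_{k\ge0:\,2^k<p}2^{k(\kappa/2+2\eta)}\le Cp^{\kappa/2+2\eta}.$$

Proposition 3 gives $\sigma_p\ge cp^{-\kappa/2-2\eta}$. Take $\eta=\varepsilon/4$. ∎

## 4 Choice of a better trial function

The algebraic rate is due to the trial class. Among the functions $\psi=Pq$ suggested in [11], take $q=e^{-|\beta|^2}\sqrt\Pi$, and define

$$\tilde\sigma_p^2=\min_{\deg P\le p}\operatorname{Var}_\Pi\big(f+L(Pe^{-|\beta|^2})\big).$$

This class has only one more control variate than the polynomial class, and it requires nothing from the model beyond $\nabla V$.

**Theorem 2.** *Let $\Pi$ be a proper flat-prior logit posterior and let $f(\beta)=a\cdot\beta$. Then $\tilde\sigma_p^2\le Ce^{-c\sqrt p}$ for all $p\ge1$. Under Condition (A), also $\tilde\sigma_p^2\ge c\,e^{-C\sqrt p}$.*

The proof is in Appendix D.

### 4.1 Variance in the central limit theorem

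The coefficients could instead be chosen to minimize the asymptotic variance of the MCMC average. For the following chains, this leaves the rates unchanged.

**Corollary 1.** *For a $\Pi$-reversible, geometrically ergodic chain, Theorems 1 and 2 remain true, under their stated hypotheses, when $\operatorname{Var}_\Pi$ is replaced by the asymptotic variance in the definitions of $\sigma_p^2$ and $\tilde\sigma_p^2$. The constants then depend on the chain.*

*Proof.* On centred functions in $L^2(\Pi)$, the spectrum of such a kernel lies in $[-\lambda,\lambda]$ for some $\lambda<1$ [14]. The asymptotic variance of $\tilde f$ is the integral of $(1+t)/(1-t)$ against a spectral measure of total mass $\operatorname{Var}_\Pi\tilde f$. The two variances therefore differ by a factor of at most $(1+\lambda)/(1-\lambda)$. ∎

## 5 Examples

One always has $1<\kappa\le n-d+1$. Indeed, $Xv$ has entries of both signs for every $v\neq0$, and $v$ can be chosen orthogonal to $d-1$ rows. The examples show that $\kappa$ need not grow with $n$.

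### 5.1 A small group

Consider $d$ groups of sizes $n_1\le\dots\le n_d$, each containing both responses, fitted with an intercept and $d-1$ indicators. Up to signs, $Xv$ takes an arbitrary value $t_j$ on group $j$. Hence

$$\kappa=\min_{t\ne0}\frac{\sum_jn_j|t_j|}{\max_j|t_j|}=n_1 .$$

For the intercept, $\sigma_p^2=p^{-n_1+o(1)}$. One group of two observations thus limits the rate to $p^{-2+o(1)}$, however large the other groups are.

If the group log-odds are used as parameters, the posterior is a product. For the log-odds of group $j$, Theorem 1(a) in dimension one then gives $\sigma_p^2\le Cp^{-n_j+\varepsilon}$. When $n_j>n_1$, this shows that the requirement $a\cdot x_1\ne0$ cannot be dropped from Condition (A).

### 5.2 An outlying covariate

Let $d=1$ and $f(\beta)=\beta$. Suppose that $x_1=M>1$, that $|x_i|=1$ for $i\ge2$, and that some $x_i$ is negative. Then (A1) holds, and

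$$\sigma_p^2=p^{-1-(n-1)/M+o(1)} .$$

For every $n\ge2$, the exponent approaches one as $M$ grows. In both examples, Theorem 2 gives a variance smaller than any power of $p$.

## 6 Discussion

Under Condition (A), reaching variance $\delta$ with polynomials takes $\delta^{-d/\kappa+o(1)}$ control variates as $\delta\to0$. With the Gaussian factor, the number is of order $\log^{2d}(1/\delta)$. In the cost comparison of [12], a growing number $m$ of control variates pays for its least squares fit when the residual standard deviation is $o(1/m)$. Polynomials meet this criterion if $\kappa>2d$ and, under Condition (A), fail it if $\kappa<2d$. The class of Section 4 meets it for every proper design.

These statements concern fixed data and $p\to\infty$. The constants in the lower bounds come from compactness arguments and are not explicit. There is no conflict with the large gains observed at low degrees in [11], and no claim is made that the Gaussian factor helps at those degrees. Logarithmic corrections to Theorem 1, Gaussian priors, and the probit and GARCH models are not treated.

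## Appendix A: The fundamental equation

This appendix proves Proposition 1.

### Existence and growth

Every log-concave probability density satisfies a Poincaré inequality, $\operatorname{Var}_\Pi h\le C\|\nabla h\|^2$ [5]. The Lax–Milgram lemma therefore gives a centred $u\in H^1(\Pi)$ such that

$$\mathbb E[\nabla u\cdot\nabla h]=\mathbb E[(f-\mu)h]\qquad\text{for all }h\in H^1(\Pi).$$

By elliptic regularity, $u$ is smooth and solves (1). For admissible $g$ and $h=g-\mathbb Eg-u$, integration by parts gives $\|\nabla h\|^2=-\mathbb E[h\,r(g)]$. Together with the Poincaré inequality, this proves (3).

Differentiating (1) gives $L\nabla u=\nabla^2V\,\nabla u-a$. Since $V$ and $\langle\cdot\rangle$ are convex,

$$L\langle\nabla u\rangle\ge\frac{\nabla u\cdot L\nabla u}{\langle\nabla u\rangle}\ge-|a| .$$

By (2), $L\langle\beta\rangle\le-c$ outside some ball. For large $M$, the function $h=\langle\nabla u\rangle-M\langle\beta\rangle$ is thus negative on that ball and satisfies $Lh\ge0$ outside it. Testing against $\chi^2h_+$, with $\chi$ a smooth cutoff, yields

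$$\mathbb E[\chi^2|\nabla h_+|^2]\le4\,\mathbb E[h_+^2|\nabla\chi|^2].$$

Let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$. As $h_+\in L^2(\Pi)$, it follows that $h_+$ is constant, hence zero. Therefore $|\nabla u|\le M\langle\beta\rangle$ on $\mathbb R^d$.

### Holomorphic continuation

Set

$$G(z)=\Big(1+\sup_{y\in\Omega}|y|^2+z\cdot z\Big)^{-d-2}. \tag{4}$$

On $\mathcal T_\Omega$ this function is holomorphic and has no zeros. Moreover $|G|\le\langle\beta\rangle^{-2d-4}$, and $\nabla G/G$ and $\Delta G/G$ are bounded.

Choose $\theta<1$ with $K\subset\theta\Omega$. For $\beta_0\in\mathbb R^d$, let $w=(u(\beta_0+\cdot)-u(\beta_0))G$. Then $\|w\|_{H^1(\mathbb R^d)}\le C\langle\beta_0\rangle$, and $\Delta w=B\cdot\nabla w+B_0w+F$, where

$$B=\nabla V(\beta_0+\cdot)+2\frac{\nabla G}G,\qquad B_0=\frac{\Delta G}G-B\cdot\frac{\nabla G}G,\qquad F=(\mu-f(\beta_0+\cdot))G .$$

The function $s$ is bounded on $|\operatorname{Im}t|\le\theta\pi$. Hence $B$ and $B_0$ are holomorphic and bounded on $\mathcal T_{\theta\Omega}$, uniformly in $\beta_0$.

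For $k=0,1$, let $\mathcal H^k$ be the Banach space of holomorphic functions on $\mathcal T_{\theta\Omega}$ with finite norm $\sup_{y\in\theta\Omega}\|h(\cdot+iy)\|_{H^k(\mathbb R^d)}$. By the Paley–Wiener theorem for tubes [16, Ch. III], it consists exactly of the extensions of those $h\in L^2(\mathbb R^d)$ for which the equivalent norm

$$\sup_{y\in\theta\Omega}\|\langle\xi\rangle^ke^{-y\cdot\xi}\hat h\|_{L^2(d\xi)}$$

is finite. Let $S$ be the Fourier multiplier $-|\xi|^{-2}1_{|\xi|>\Lambda}$, and let $w_0$ be the part of $w$ with frequencies $|\xi|\le\Lambda$. Then

$$w=w_0+SF+S(B\cdot\nabla w+B_0w). \tag{5}$$

The norm of $S$ is $O(1/\Lambda)$, both from $L^2$ to $H^1$ and from $\mathcal H^0$ to $\mathcal H^1$. For a large $\Lambda$, independent of $\beta_0$, the last term of (5) therefore defines an operator of norm at most $1/2$ on both $H^1$ and $\mathcal H^1$. Also $\|w_0+SF\|_{\mathcal H^1}\le C\langle\beta_0\rangle$.

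Hence (5) has a solution in $\mathcal H^1$ of norm at most $C\langle\beta_0\rangle$. By uniqueness in $H^1$, that solution is $w$. This continues $u$ to $\mathcal T_{\theta\Omega}$, and Cauchy's estimates give $|\nabla u(\beta_0+iy)|\le C\langle\beta_0\rangle$ for $y\in K$. ∎

## Appendix B: Polynomials under the logit posterior

### Proof of Proposition 2

We apply the classical Bernstein–Walsh argument along lines. Normalize $Q$ so that $\max_{\mathbb R^d}|Q|e^{-V/2}=1$. Put $q(t)=Q(\beta+ty)e^{-V(\beta)/2}$ and $b=\|Xy\|_1/2$. From

$$V(\beta+ty)\le V(\beta)+\sum_i(t\,x_i\cdot y)_+$$

we get, for real $t$, both $|q(t)|\le e^{b|t|}$ and $|q(t)q(-t)|\le e^{b|t|}$. For $|t|\ge p$, Chebyshev's bound on the growth of a polynomial outside $[-p,p]$ gives $|q(t)|\le e^{bp}(2|t|/p)^p$. By the Poisson inequality in the upper half-plane,

$$\log|q(i)|\le\frac1\pi\int_0^p\frac{bt\,dt}{1+t^2}+\frac2\pi\int_p^\infty\frac{bp+p\log(2t/p)}{t^2}\,dt\le\frac b\pi\log p+C(1+b).$$

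Thus $|Q(\beta+iy)|\le Cp^{\|Xy\|_1/(2\pi)}e^{V(\beta)/2}$.

Cauchy's estimate at radius $1/\log p$ now shows that $Qe^{-V/2}$ has Lipschitz constant at most $C\log p$ on $\mathbb R^d$. Its modulus is therefore at least $1/2$ on a ball of radius $c/\log p$. Hence $\|Q\|\ge c(\log p)^{-d/2}$, which completes the proof. ∎

### Approximation of exponentials

Let $Z=\{\sum_it_ix_i:|t_i|\le1\}$. This convex body has support function $y\mapsto\|Xy\|_1$. We write $\|\cdot\|_Z$ for the norm with unit ball $Z$. The conformal map used below is the one behind the Meixner–Pollaczek generating function, exploited in one variable in [3].

**Lemma 1.** *Let $0<\theta<1$, $p\ge2$ and $T=\theta^2\log p/(2\pi)$. For $\xi\in TZ$ there is a complex polynomial $Q_\xi$ of degree at most $p$, measurable in $\xi$, such that for $|\alpha|\le2$ and $\beta\in\mathbb R^d$,*

$$|\partial^\alpha(e^{i\xi\cdot\beta}-Q_\xi(\beta))|\le Ce^{-cp^{1-\theta}}e^{\theta V(\beta)/2}.$$

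*Proof.* Let $\hat\beta$ minimize $V$, and put $q_j=s(x_j\cdot\hat\beta)\in(0,1)$. The likelihood equation is $\sum_jq_jx_j=0$. The map

$$\zeta\mapsto\frac{\omega-e^{i\pi q_j}}{\omega-e^{-i\pi q_j}},\qquad\omega=e^{2\pi i\zeta/\theta+i\pi q_j},$$

sends the strip $-\theta q_j/2<\operatorname{Re}\zeta<\theta(1-q_j)/2$ conformally onto the unit disc, and fixes $0$. Call its inverse $\zeta_j$. By the Borel–Carathéodory inequality, $|\zeta_j(\lambda)|\le C/(1-|\lambda|)$.

Write $\xi=\sum_jt_jx_j$ with $|t_j|\le T$, choosing $t$ of least Euclidean norm, which is a measurable choice. For $\lambda_j=\zeta_j^{-1}(it_j)$ we have $|\omega|=e^{-2\pi t_j/\theta}$, and so

$$1-|\lambda_j|^2\ge\frac{4|\omega|\sin^2(\pi q_j)}{(1+|\omega|)^2}\ge\sin^2(\pi q_j)\,p^{-\theta}.$$

Hence all $|\lambda_j|\le\rho^2$, where $\rho=1-cp^{-\theta}$ and $c$ is small. Define

$$\Phi(\lambda)=\sum_j\zeta_j(\lambda_j\lambda/\rho)\,x_j,\qquad|\lambda|\le1 .$$

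Then $\Phi(0)=0$, $\Phi(\rho)=i\xi$ and $|\Phi|\le Cp$. By the likelihood equation,

$$\operatorname{Re}\Phi(\lambda)\cdot\beta=\sum_j\Big(\operatorname{Re}\zeta_j(\lambda_j\lambda/\rho)+\frac{\theta q_j}2\Big)x_j\cdot\beta\le\frac\theta2\sum_j(x_j\cdot\beta)_+\le\frac\theta2V(\beta).$$

Expand $e^{\Phi(\lambda)\cdot\beta}=\sum_kR_k(\beta)\lambda^k$. Since $\Phi(0)=0$, each $R_k$ is a polynomial of degree at most $k$. Cauchy's formula on $|\lambda|=1$ gives $|\partial^\alpha R_k|\le Cp^2e^{\theta V/2}$. Take $Q_\xi=\sum_{k\le p}R_k\rho^k$. The error is at most $Cp^2\rho^p(1-\rho)^{-1}e^{\theta V/2}$, as required. ∎

### Proof of Theorem 1(a)

By the definition of $\kappa$, the compact set $K=\{\|Xy\|_1\le\theta\pi\kappa\}$ lies in $\Omega$. Let $w=uG$, with $G$ as in (4). By Proposition 1, $w=O(\langle\beta\rangle^{-2d-2})$ on $\mathcal T_K$. Write $w(\beta)=\int\hat w(\xi)e^{i\xi\cdot\beta}d\xi$. Shifting the contour in the integral that defines $\hat w$ gives

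$$|\hat w(\xi)|\le C\inf_{y\in K}e^{y\cdot\xi}=Ce^{-\theta\pi\kappa\|\xi\|_Z}.$$

The function

$$P=\frac1G\operatorname{Re}\int_{TZ}\hat w(\xi)\,Q_\xi\,d\xi$$

is a real polynomial of degree at most $p+2d+4$. Use Lemma 1 on $TZ$ and the decay of $\hat w$ outside it. For $|\alpha|\le2$, this gives

$$|\partial^\alpha(P-u)|\le C\langle\beta\rangle^{2d+4}\Big(e^{-cp^{1-\theta}}e^{\theta V/2}+(1+T)^{d+1}e^{-\theta\pi\kappa T}\Big).$$

Now $r(P)=L(P-u)$, the drift $\nabla V$ is bounded, and $\langle\beta\rangle^{2d+4}e^{\theta V/2}\in L^2(\Pi)$. Consequently

$$\sigma_{p+2d+4}\le C(\log p)^{d+1}p^{-\theta^3\kappa/2}.$$

Taking $\theta$ close to one finishes the proof. ∎

## Appendix C: The lower bound

If Proposition 3 failed, $u$ would extend holomorphically past a pole of $\nabla V$. Lemma 2 is used to construct this extension, and Lemma 3 rules it out.

### An estimate across the poles

Let $\omega(z)=\prod_j\min(1,|1+e^{x_j\cdot z}|)$. The next lemma is in the spirit of Zerner's theorem on continuation across non-characteristic boundaries [18], but it allows poles in the drift. The proof uses a rescaling of the type introduced by Zalcman [17].

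**Lemma 2.** *Let $\mathcal E\subset\mathbb R^d$ be an open ellipsoid centred at $0$, let $K\subset\mathcal E$ be compact, and let $\delta>0$. There are $R$ and $C$ such that, for every entire $g$ and every $\beta_0\in\mathbb R^d$,*

$$\sup_{|\beta-\beta_0|\le1,\ y\in K}|g|\le C\sup_{|\beta-\beta_0|\le R,\ |y|\le\delta}|g|+C\sup_{|\beta-\beta_0|\le R,\ y\in\overline{\mathcal E}}\omega|Lg| .$$

*The last supremum is taken away from the poles of $\nabla V$.*

*Proof.* Write $\mathcal E=\{y\cdot Sy<1\}$, with $S$ positive definite, and set

$$\phi(z)=1-y\cdot Sy-|\beta-\beta_0|^2/R^2,\qquad\gamma(z)=\nabla_\beta\phi-i\nabla_y\phi .$$

On $\{\phi\ge0,\ |y|\ge\delta\}$ we have $|\nabla_\beta\phi|\le2/R$ and $|\nabla_y\phi|\ge c\delta$. Fix $R$ so large that $\operatorname{Re}(\gamma\cdot\gamma)\le-c$ on this set, and that $\phi\ge c$ when $|\beta-\beta_0|\le1$ and $y\in K$. It suffices to find an integer $k>n$ such that, for all $g$ and $\beta_0$,

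$$\max_{\phi\ge0}\phi^k|g|\le\max\Big\{\sup_{\phi\ge0,\,|y|\le\delta}|g|,\ \ k^n\sup_{\phi\ge0}\omega|Lg|\Big\}. \tag{6}$$

Suppose that (6) fails for every $k>n$, with a function $g_k$ and a centre that may depend on $k$. Let $z_k$ attain the maximum on the left. Then $0<\phi(z_k)\le1$ and $|\operatorname{Im}z_k|>\delta$. Along a subsequence, $\gamma(z_k)\to\gamma_*$ with $\gamma_*\cdot\gamma_*\ne0$. Put

$$h_k=\phi(z_k)/k,\qquad F_k(\zeta)=g_k(z_k+h_k\zeta)/g_k(z_k).$$

For bounded $\zeta$,

$$\phi(z_k+h_k\zeta)/\phi(z_k)=1+k^{-1}\operatorname{Re}(\gamma(z_k)\cdot\zeta)+O(k^{-2}).$$

Maximality of $z_k$ therefore gives $|F_k(\zeta)|\le|e^{-\gamma_*\cdot\zeta}|+o(1)$, locally uniformly. Since $F_k(0)=1$, the theorems of Montel and Liouville imply that $F_k\to e^{-\gamma_*\cdot\zeta}$ locally uniformly.

Next, consider the identity

$$h_k^2\,\frac{(Lg_k)(z_k+h_k\zeta)}{g_k(z_k)}=\Delta F_k-\sum_jh_k\,s(x_j\cdot z_k+h_kx_j\cdot\zeta)\;x_j\cdot\nabla F_k . \tag{7}$$

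Let $t_{jk}$ be a pole of $s$ nearest to $x_j\cdot z_k$. Along a further subsequence,

$$(x_j\cdot z_k-t_{jk})/h_k\to b_j\in\mathbb C\cup\{\infty\}\qquad\text{for every }j.$$

Fix $\zeta$ outside the hyperplanes $x_j\cdot\zeta+b_j=0$. The poles of $s$ are simple with residue one, and $s$ is bounded away from them. Hence the coefficient of $x_j\cdot\nabla F_k$ in the sum tends to $1/(x_j\cdot\zeta+b_j)$, read as zero if $b_j=\infty$.

For the same $\zeta$ and large $k$, we have $\omega(z_k+h_k\zeta)\ge c(\zeta)h_k^n$. The failure of (6) gives, on $\{\phi\ge0\}$,

$$\omega|Lg_k|\le k^{-n}\phi(z_k)^k|g_k(z_k)|\le h_k^n|g_k(z_k)| .$$

So the left side of (7) tends to zero, and in the limit

$$\gamma_*\cdot\gamma_*+\sum_j\frac{x_j\cdot\gamma_*}{x_j\cdot\zeta+b_j}=0 .$$

Let $\zeta\to\infty$ in a direction orthogonal to none of the $x_j$. This gives $\gamma_*\cdot\gamma_*=0$, a contradiction. ∎

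### The singularity is not removable

Assume Condition (A), and fix $v$ with $x_1\cdot v=1$ and $\|Xv\|_1=\kappa$. Then $|x_j\cdot v|\le1$ for all $j$.

**Lemma 3.** *Let $\mathcal E$ be an open ellipsoid centred at $0$ that contains $\pi v$. Then $u$ has no holomorphic extension to $\mathcal T_{\mathcal E}$ satisfying $|\nabla u(z)|\le C_K\langle z\rangle$ on $\mathcal T_K$ for every compact $K\subset\mathcal E$.*

*Proof.* Suppose that such an extension exists. By the identity theorem, it solves (1) away from the poles. We average (1) over a distant part of the hyperplane $x_1^\perp$, where it reduces to an ordinary differential equation.

*Step 1: the reduced potential.* Let $J$ index the rows proportional to $x_1$. For $j\in J$, write $x_j=c_jx_1$, so that $0<|c_j|\le1$. Let $\mathcal C$ be a connected component of

$$\{w\in x_1^\perp:\ x_j\cdot w\ne0\text{ for all }j\notin J\}.$$

If $d=1$, then $\mathcal C=\{0\}$, integrals over $\mathcal C$ are evaluations, and tangential derivatives vanish.

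Write the sum of those $x_j$, $j\notin J$, that are positive on $\mathcal C$ as $b-\lambda x_1$, with $b\perp x_1$. For real $\tau$, define

$$W(\tau)=\sum_{j\in J}\log(1+e^{c_j\tau})-\lambda\tau .$$

Both $W'$ and $e^{-W}$ extend meromorphically to $\mathbb C$. As $R\to\infty$,

$$\nabla V(Rw+\tau v)=W'(\tau)x_1+b+O(e^{-cR}), \tag{8}$$

uniformly for $w$ in a compact subset of $\mathcal C$ and for bounded complex $\tau$.

Let $\rho_0$ and $\rho_1$ be the residues of $e^{-W}$ and $\tau e^{-W}$ at $i\pi$. We claim that

$$\rho_1\notin\mathbb R\rho_0,\qquad\text{and if }\rho_0=0\text{, then }e^{-W}\text{ decays exponentially at }\pm\infty . \tag{9}$$

Under (A1) the pole is simple, so $\rho_0\ne0$ and $\rho_1=i\pi\rho_0$. Under (A2), $e^{-W}=e^{\nu\tau}(1+e^\tau)^{-m}$, with $m=|J|$ and $\nu$ real. Substituting $t=e^{\tau-i\pi}-1$, and then differentiating in $\nu$, gives

$$\rho_0=(-1)^me^{i\pi\nu}q(\nu),\qquad\rho_1=(-1)^me^{i\pi\nu}\big(q'(\nu)+i\pi q(\nu)\big),\qquad q(\nu)=\binom{\nu-1}{m-1}.$$

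If $q(\nu)\ne0$, then $\operatorname{Im}(\rho_1/\rho_0)=\pi$. Otherwise $\nu\in\{1,\dots,m-1\}$ is a simple zero of $q$. In that case $\rho_1\ne0=\rho_0$, and $e^{-W}$ decays exponentially at both ends. This proves (9).

*Step 2: averaging.* Write $v=v_0+v_\perp$, with $v_0=x_1/|x_1|^2$ and $v_\perp\perp x_1$. Put $\alpha=a\cdot v_0$, which is non-zero by Condition (A). Let $\Delta_\perp$ be the Laplacian along $x_1^\perp$, let $\partial_h=h\cdot\nabla$, and set

$$A=x_1\cdot\nabla u,\qquad B=\Delta_\perp u-\partial_bu+f-\mu .$$

At the points $Rw+\tau v$, equations (1) and (8) give

$$\partial_{v_0}A-W'(\tau)A+B=O(Re^{-cR}).$$

Directly from the definitions,

$$\partial_{v_0}B=\alpha+|x_1|^{-2}(\Delta_\perp-\partial_b)A .$$

For real $\varphi\in C_c^\infty(\mathcal C)$, let

$$A_\varphi(\tau)=\int_{\mathcal C}A(Rw+\tau v)\varphi(w)\,dw,$$

and define $B_\varphi$ in the same way. These functions are holomorphic in a fixed strip $\Sigma=\{|\operatorname{Im}\tau|<\pi+\delta\}$ and are real on $\mathbb R$. By the assumed growth and Cauchy's estimates, they are bounded on $\Sigma$ by $C_\varphi(R+|\tau|)$ for $R\ge1$.

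For $h\perp x_1$, integration by parts gives $(\partial_hA)_\varphi=-R^{-1}A_{\partial_h\varphi}$, and similarly for $B$. Hence, locally uniformly in $\Sigma$,

$$A_\varphi'-W'A_\varphi+B_\varphi=-R^{-1}A_{\partial_{v_\perp}\varphi}+o(1), \tag{10}$$

$$B_\varphi'=\alpha\int\varphi-R^{-1}B_{\partial_{v_\perp}\varphi}+|x_1|^{-2}\big(R^{-2}A_{\Delta_\perp\varphi}+R^{-1}A_{\partial_b\varphi}\big). \tag{11}$$

*Step 3: $A_\varphi$ and $B_\varphi$ are $o(R)$ for every $\varphi$.* By Montel's theorem, any sequence $R\to\infty$ has a subsequence along which $A_\varphi/R\to A_*$ and $B_\varphi/R\to B_*$ locally uniformly. Both limits are bounded on $\Sigma$. By (11), $B_*$ is constant. By (10),

$$(A_*e^{-W})'=-B_*e^{-W}.$$

The derivative of a meromorphic function has zero residue, so $B_*\rho_0=0$. If $\rho_0\ne0$, then $B_*=0$. If $\rho_0=0$, integrating over $\mathbb R$ and using (9) again gives $B_*=0$.

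Thus $A_*$ is a constant multiple of $e^W$. Since $W$ is strictly convex on $\mathbb R$, it is unbounded above, and boundedness forces $A_*=0$. All subsequential limits vanish, which proves the claim.

*Step 4: the next order.* Take $\int\varphi=1$, and apply Step 3 to the test functions on the right sides of (10) and (11). Equation (11) gives $B_\varphi(\tau)=B_\varphi(0)+\alpha\tau+o(1)$. Equation (10) then gives

$$(A_\varphi e^{-W})'=-\big(B_\varphi(0)+\alpha\tau+o(1)\big)e^{-W},$$

uniformly on a small circle around $i\pi$. Integrating over this circle yields $B_\varphi(0)\rho_0+\alpha\rho_1\to0$. The numbers $B_\varphi(0)$ are real, $\alpha$ is real and non-zero, and $\mathbb R\rho_0$ is closed. Hence $\rho_1\in\mathbb R\rho_0$, contradicting (9). ∎

### Proof of Proposition 3

The first part of the argument is modelled on Ostrowski's overconvergence theorem [13, Ch. 11].

Suppose that admissible functions $g_k$ satisfy $\epsilon_kM_k\to0$, where $\epsilon_k=\|r(g_k)\|$ and $M_k=1+M_\eta(g_k)$. Restricting (3) to the unit ball shows that $|\mathbb Eg_k|\le CM_k$. We may therefore assume that $\mathbb Eg_k=0$.

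If $F$ is holomorphic, with uniform Gaussian decay, in a convex tube whose base contains $0$ and $2y$, then Plancherel's theorem and the Cauchy–Schwarz inequality give

$$\|F(\cdot+iy)\|_{L^2(d\beta)}^2\le\|F\|_{L^2(d\beta)}\,\|F(\cdot+2iy)\|_{L^2(d\beta)}. \tag{12}$$

Let $D(z)=\prod_j(1+e^{x_j\cdot z})$. The functions $F_k=e^{-2z\cdot z}D\,r(g_k)$ are entire, and $\|F_k\|_{L^2(d\beta)}\le C\epsilon_k$. For $\|Xy\|_1\le2\pi\kappa+\eta/2$, Cauchy's estimates give

$$|F_k(\beta+iy)|\le CM_ke^{-|\beta|^2+C|\beta|}.$$

By (12) and the mean value property, $D\,r(g_k)\to0$ locally uniformly in the tube over

$$\Omega_+=\{\|Xy\|_1<\pi\kappa+\eta/4\}.$$

Since $\omega\le|D|$, the same holds for $\omega|r(g_k)|$.

Apply the same argument to $e^{-2z\cdot z}(g_k-u)$, using Proposition 1. It shows that $g_k\to u$ locally uniformly on $\{|y|\le\delta\}$ for some $\delta>0$.

The segment from $-\pi v$ to $\pi v$ lies in $\Omega_+$. Choose a thin centred ellipsoid $\mathcal E$ that contains it, with $\overline{\mathcal E}\subset\Omega_+$. By Lemma 2, applied to $g_k-g_l$, the sequence $g_k$ converges locally uniformly on $\mathcal T_{\mathcal E}$. Its limit is a holomorphic extension of $u$.

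Finally, apply Lemma 2 to $g_k-u(\beta_0)$ and let $k\to\infty$. Since $Lg_k=r(g_k)+\mu-f$, Proposition 1 gives

$$\sup_{|\beta-\beta_0|\le1,\ y\in K}|u-u(\beta_0)|\le C_K\langle\beta_0\rangle$$

for every compact $K\subset\mathcal E$. By Cauchy's estimates, the extension has the gradient growth excluded by Lemma 3. This contradiction proves the proposition. ∎

## Appendix D: The Gaussian factor

This appendix proves Theorem 2.

### Upper bound

We use the inversion formula for the Fourier transform with a Gaussian window [8]. For $b\in\mathbb R^d$, write

$$u(\beta)e^{-|\beta-b|^2}=\int U(b,\xi)e^{i\xi\cdot\beta}\,d\xi .$$

Proposition 1 and a contour shift give $|U(b,\xi)|\le C\langle b\rangle^2e^{-c|\xi|}$. Multiply by $e^{-|\beta-b|^2}$ and integrate in $b$. With $\zeta=2b+i\xi$, this gives

$$u=(2/\pi)^{d/2}\iint U(b,\xi)\,\Gamma_{b,\xi}\,db\,d\xi,\qquad\Gamma_{b,\xi}(\beta)=e^{-|\beta-b|^2+i\xi\cdot\beta}=e^{-|b|^2}e^{-|\beta|^2}e^{\zeta\cdot\beta}.$$

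By (2), $\|L\Gamma_{b,\xi}\|\le C\langle\xi\rangle^2e^{-c|b|}$. Discarding the region $|\zeta|>\sqrt p/4$ therefore changes $Lu$ by at most $Ce^{-c\sqrt p}$ in $L^2(\Pi)$.

In the remaining region, replace $e^{\zeta\cdot\beta}$ by its Taylor polynomial of degree $p$. The remainder $\sum_{k>p}t^k/k!$ and its first two derivatives are bounded by $4\cdot2^{-p}e^{2|t|}$. The resulting error in $\Gamma_{b,\xi}$, and in its derivatives up to order two, is thus at most

$$Cp\langle\beta\rangle^2\,2^{-p}e^{-|b|^2}e^{-|\beta|^2+2|\zeta||\beta|}\le Cp\langle\beta\rangle^2e^{-|b|^2}\,2^{-p}e^{p/16}.$$

After integration against $|U|$, this is exponentially small in $p$ in $L^2(\Pi)$. Taking real parts gives $g=Pe^{-|\beta|^2}$, with $\deg P\le p$ and $\|r(g)\|=\|L(g-u)\|\le Ce^{-c\sqrt p}$.

### Lower bound

Let $g=Pe^{-\beta\cdot\beta}$ be optimal. By (3), $\|\nabla g\|\le C$. Each partial derivative of $g$ has the form $Qe^{-\beta\cdot\beta}$, with $\deg Q\le p+1$. Since $e^{-V}\ge ce^{-|\beta|^2}$, it follows that $\int Q^2e^{-3|\beta|^2}d\beta\le C$.

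Let $h_\alpha$ be the orthonormal Hermite polynomials for the weight $e^{-3|\beta|^2}$. For $0<t<1$, Mehler's formula [6, §10.13], [7, Ch. 1] gives

$$\sum_\alpha t^{|\alpha|}|h_\alpha(\beta+iy)|^2=\Big(\frac{3}{\pi(1-t^2)}\Big)^{d/2}\exp\Big(\frac{6t|\beta|^2}{1+t}+\frac{6t|y|^2}{1-t}\Big).$$

Take $t=1-1/(2\sqrt p)$, so that $t^{-p-1}\le e^{C\sqrt p}$. Expanding $Q$ in the $h_\alpha$ and applying the Cauchy–Schwarz inequality, we obtain

$$|Q(\beta+iy)|\le e^{C\sqrt p}e^{3|\beta|^2/2}$$

for bounded $y$. Hence $|\nabla g(\beta+iy)|\le e^{C\sqrt p}e^{|\beta|^2/2}$, and integration along segments gives $M_1(g-g(0))\le e^{C\sqrt p}$. Under Condition (A), Proposition 3 applied to $g-g(0)$ yields $\tilde\sigma_p\ge ce^{-C\sqrt p}$. ∎
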